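# HOW MUCH DOES THE GRAPH KNOW? SHARP LIMITS OF DEGREE-BASED NOISE EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral recommenders need to know where the noise spectrum ends. CalibCF predicts this edge by replacing the variance profile of a user–item graph with the rank-one profile that has the same row and column sums. Its guarantee assumes that the two profiles nearly coincide. We ask what the sums reveal without that assumption. For every profile, the true edge lies between $2-\sqrt2$ and $2$ times the rank-one edge, and both constants are optimal. We also find the optimal constants at every total-variation distance from separability, and the full range of edges compatible with given sums. We then determine the value of looking further. With $\ell$ rounds of neighborhood statistics, the edge can be located to within a factor $1/\cos(\pi/(\ell+2))$, and no procedure does better. An explicit recursion attains this factor and gives a consistent estimate from one observed graph, with no rank or separability assumption on its mean. In contrast, fitting the rank-one template to the spectral head can turn a constant-factor error into an unbounded one.

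## 1 INTRODUCTION

A training-free recommender keeps the leading singular directions of a normalized interaction matrix, and the top singular value of the noise is a natural unit for its cutoff. CalibCF (Anonymous, 2026) estimates this unit in two steps. It first builds a spectral template from the *margins* of the noise, meaning the total variance of each user and each item. It then fits the scale of the template to the computed singular values.

The first step discards who interacts with whom. Nothing is lost asymptotically under the model that CalibCF analyzes, because there preferences change every interaction probability by a vanishing fraction. Recommendation is most useful, however, when preferences are strong. *How much do the margins know about the edge when the wiring is arbitrary?*

**We treat an upper bound on the edge as a certificate, one positive number per vertex, and transform certificates explicitly.** Shifting a certificate accommodates a rewiring. Rounding it turns a search over wirings into a linear program. Averaging partial certificates turns local information into a global bound.

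We make three contributions:

- **The exact accuracy of the template.** The ratio of the true edge to the template edge has sharp range $[2-\sqrt2,\,2]$. We give the sharp range at every distance from separability and characterize the edges compatible with given margins.
- **The exact value of each further round.** The best worst-case factor after $\ell$ rounds is $1/\cos(\pi/(\ell+2))$. Twenty-one rounds locate the edge of any profile to within 1%.
- **Consequences for observed graphs.** The recursion is consistent for unstructured mean matrices at polylogarithmic density. The head-fitted edge has no constant-factor guarantee, even for a rank-two mean.

## 2 RELATED WORK

**Edges of variance profiles.** The deterministic spectrum of a matrix with independent entries solves a quadratic vector equation (Alt et al., 2017; Ajanki et al., 2019). Its edge has a variational formula (Lehner, 1999; Bandeira et al., 2023) and approximates the random norm when individual entries are small (Bandeira et al., 2024; Brailovskaya & van Handel, 2024). The edge is classically between one and two times the square root of the largest margin, which confines our ratio to $[1/2,2]$. Erdős & Mühlbacher (2019) improve the classical upper bound using powers of the profile. We know of no earlier sharp comparison with the rank-one profile.

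**Degrees and local structure.** Hoory (2005) and Jiang (2019) bound the spectral radius of a universal cover from below using degrees. Jiang's bound for balls already contains the factor $\cos(\pi/(\ell+2))$, and we borrow the sine weights behind it. We compare the local quantity with the true edge and prove optimality among all local procedures. Our notion of a round is the weighted color refinement used to study message-passing networks (Xu et al., 2019).

**Rank selection.** Deterministic parallel analysis computes an edge from column variances (Dobriban & Owen, 2019). Signflip parallel analysis handles heterogeneous noise by randomizing signs (Hong et al., 2020). The estimator in Section 5 is a deterministic counterpart of the latter. Appendix A summarizes the comparison.

## 3 CERTIFYING THE EDGE

**Problem setting.** A *profile* is a nonzero nonnegative matrix $S\in\mathbb R^{m\times n}$. Its vertices $v$ are the users $u$ and the items $i$. Put
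$$W=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad r_v=\sum_wW_{vw},\qquad M=\sum_{u,i}S_{ui},\qquad S^0_{ui}=\frac{r_ur_i}{M}.$$
Vertices with zero margin play no role and are ignored. The system
$$G_v(z)=\frac1{z-\sum_wW_{vw}G_w(z)}\tag{1}$$
has a unique solution consisting of Cauchy transforms of symmetric, compactly supported probability measures $\mu_v$ (Ajanki et al., 2019). The *edge* $b(S)$ is the largest point in their supports. Averaging the $\mu_v$ over the smaller side and squaring the variable gives the Gram law. The Gram law of $S^0$ is the *template*.

### 3.1 CERTIFICATES

A positive vector $a$ is a *certificate at level* $\lambda$ if
$$a_v+\sum_w\frac{W_{vw}}{a_w}\le\lambda\qquad\text{for every }v.\tag{2}$$
The first assertion below is the diagonal case of Lehner's formula. Appendix B.1 includes a short proof.

**Lemma 1.** *The edge $b(S)$ is the infimum of the levels of certificates. Moreover, $r_v\le b(S)^2$ for every $v$, and $\sum_vr_v^2\le M\,b(S)^2$.*

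Hence $b$ is monotone in the entries, and $b(tS)=\sqrt t\,b(S)$. By Eq. (1), it is also unchanged by a *$J$-fold blow-up*, which replaces each entry $S_{ui}$ by a $J\times J$ block with entries $S_{ui}/J$.

### 3.2 A LOCAL RECURSION

The standard continued fraction for Eq. (1) is
$$a_v^{(0)}=\lambda,\qquad a_v^{(j+1)}=\lambda-\sum_w\frac{W_{vw}}{a_w^{(j)}}.\tag{3}$$
Let $b_\ell(S)$ be the infimum of the $\lambda>0$ for which $a^{(0)},\dots,a^{(\ell)}$ are all positive. Positivity persists as $\lambda$ grows, and $b_1(S)=\max_v\sqrt{r_v}$. Write $c_\ell=\cos(\pi/(\ell+2))$.

> **Algorithm 1: Edge enclosure.** Input: profile $S$, depth $\ell\ge1$.
>
> 1. For a trial $\lambda$, run Eq. (3) for $\ell$ steps. Reject $\lambda$ if a coordinate becomes nonpositive.
> 2. Find $b_\ell$ by bisection on $[b_1,2b_1]$.
> 3. Return $[\,b_\ell,\ b_\ell/c_\ell\,]$.

Each trial costs $O(\ell\,\mathrm{nnz}\,S)$ operations.

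## 4 UNDERSTANDING WHAT THE MARGINS KNOW

We first measure the error of the template, then the ambiguity inherent in the margins, and finally the ambiguity left after further rounds. Appendices B.2–B.5 contain the proofs.

**Rewiring moves the edge by a bounded factor.** Let $K_v(w)=W_{vw}/r_v$ describe how $v$ distributes its variance.

**Proposition 1 (Rewiring).** *If $S$ and $S'$ have the same margins, then*
$$b(S')\le(1+H)\,b(S),\qquad H^2=\max_v\sum_w\Big(\sqrt{K'_v(w)}-\sqrt{K_v(w)}\Big)_+^2 .$$

Under $S^0$, each vertex distributes its variance in proportion to the margins on the other side. Let
$$\delta(S)=\max_v\tfrac12\sum_w|K_v(w)-K^0_v(w)|$$
be the largest share that any vertex places differently. The model of CalibCF has $\delta(S)\to0$.

**Theorem 1 (Range of the template).** *Let $0\le\delta\le1$. Every profile with $\delta(S)\le\delta$ satisfies*
$$\frac1{1+\sqrt{\min\{\delta,1/2\}}}\ \le\ \frac{b(S)}{b(S^0)}\ \le\ 1+\sqrt\delta .$$
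*Both bounds are optimal for every $\delta$. In particular, the sharp range over all profiles is $[2-\sqrt2,\,2]$.*

Redirecting 1% of each vertex's variance can therefore move the edge by almost 10%. The two directions are symmetric until $\delta=1/2$, where overestimation saturates. The worst overestimate occurs when half the variance belongs to user hubs and half to item hubs, with no hub adjacent to another. The worst underestimate occurs when a small group of hubs interacts only internally.

**The compatible edges form a computable interval.** Call a profile *compatible* with given margins if, for some $J$, it has $J$ copies of every vertex, each with the original margin. All compatible profiles have the same template.

Fix $\lambda>0$ and an integer $T\ge2$, and let $s,t$ range over $\{\lambda/T,2\lambda/T,\dots,\lambda\}$. Consider the following linear constraints on variables $\gamma=\gamma(u,s,i,t)\ge0$, imposed for all values of the free indices:
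$$\begin{aligned}
\sum_{s,i,t}\gamma&=r_u,&\qquad\sum_{i,t}\gamma\,(s+r_u/t-\lambda)&\le0,\\
\sum_{u,s,t}\gamma&=r_i,&\qquad\sum_{u,s}\gamma\,(t+r_i/s-\lambda)&\le0.
\end{aligned}\tag{4}$$

**Proposition 2 (Compatible edges).** *The closure of the set of edges of compatible profiles is an interval $[b_-,b_+]$, with $b_+=\max_u\sqrt{r_u}+\max_i\sqrt{r_i}$. If Eq. (4) is feasible, then $b_-\le\lambda$. If it is infeasible, then $b_-\ge(1-1/T)\lambda$.*

Linear programming thus computes, to any relative accuracy, the best lower bound on the edge that the margin distributions allow.

**Each further round has an exact value.** An *$\ell$-round statistic* of a profile is computed as follows. Each vertex starts in a state that records only its side. In a round, it learns the multiset of all states and the total weight joining it to each state. It then updates its state by a common rule. After $\ell$ rounds, the output is any function of the multiset of states. There is no limit on memory or computation.

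The template edge is a one-round statistic. The quantity $b_\ell$ is an $\ell$-round statistic, because Eq. (3) can be run for all $\lambda$ in parallel.

**Theorem 2 (Optimal local enclosure).** *For every profile and every $\ell\ge1$,*
$$b_\ell(S)\le b(S)\le\frac{b_\ell(S)}{\cos(\pi/(\ell+2))}.$$
*If an $\ell$-round statistic $F$ satisfies $F(S)\le b(S)\le C\,F(S)$ for all profiles, then $C\ge1/\cos(\pi/(\ell+2))$.*

For $\ell=1$ the optimal factor is $2$. The best rescaling of the template achieves only $2/(2-\sqrt2)=2+\sqrt2$, although the template is exact on separable profiles.

## 5 OBSERVED GRAPHS

Let $R$ have independent Bernoulli entries with means $P_{ui}$, and let $\nu=m+n\to\infty$. Fix $c_\tau>0$. Let $x_v$ be the degree $d_v$ plus $c_\tau$ times the mean degree on the side of $v$. The operator, noise and variance proxy of CalibCF are
$$L_{ui}=\frac{R_{ui}}{\sqrt{x_ux_i}},\qquad N_{ui}=\frac{R_{ui}-P_{ui}}{\sqrt{x_ux_i}},\qquad Q_{ui}=(1-\hat P_{ui})L_{ui}^2,$$
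where $\hat P_{ui}=\min\{d_ud_i/\sum R,\,0.99\}$. Its unscaled edge is $b_0=b(Q^0)$. Put $\bar x_v=\mathbb Ex_v$ and $S_{ui}=P_{ui}/(\bar x_u\bar x_i)$. Write $r_v$ for the margins of $S$ and $L\circ L$ for the entrywise square of $L$.

**The recursion needs no structural model.**

**Theorem 3 (Consistency).** *Suppose that*
$$\max P_{ui}\to0,\qquad\min_v\bar x_v\gg\log\nu,\qquad\max_vr_v\cdot\min_{u,i}\bar x_u\bar x_i\gg\log^4\nu .$$
*Then $\sigma_1(N)/b(S)\to1$ and $b_\ell(L\circ L)/\sigma_1(N)\to1$ in probability, for any $\ell\to\infty$. If also $\max\hat P_{ui}\to0$ in probability, then*
$$2-\sqrt2-o_{\mathbb P}(1)\ \le\ \sigma_1(N)/b_0\ \le\ 2+o_{\mathbb P}(1).$$
*Neither constant can be improved, for any $c_\tau$.*

When all expected degrees are of order $\bar d$, the last hypothesis reads $\bar d\gg\log^4\nu$. CalibCF requires only $\bar d\gg\log\nu$. In exchange, Theorem 3 drops its assumptions of low rank, weak preferences, bounded propensities and spectral regularity. The proof is in Appendix B.6.

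**The head fit can lose the constant-factor guarantee.** Let $F_0$ be the distribution function of the template of $Q$, let $p=\min(m,n)$, and let $K$ be the head width. Given an excluded count $s$, CalibCF sets
$$\hat b^2=\frac{\sum_th_t\,\sigma_{s+t+1}(L)^2}{\sum_th_t^2},\qquad h_t=\frac{F_0^{-1}\big(1-(t+\frac12)/p\big)}{b_0^2},\tag{5}$$
with sums over $5\le t<K-\operatorname{round}(0.15K)-s$. Starting from $\hat b=b_0$, it alternates the update $s=\#\{j:\sigma_j(L)>1.02\,\hat b\}$ with this fit.

**Proposition 3 (Collapse of the fitted edge).** *Let $K/p\to k_0\in(0,1]$. There are rank-two means satisfying all hypotheses of Theorem 3 for which, in probability, $b_0/\sigma_1(N)\to1/2$ and $\hat b/\sigma_1(N)\to0$. This holds whether the iteration ends in a fixed point, a cycle or an exhausted window.*

The example in Appendix B.7 has a small active community and a large quiet one. Each iteration declares more of the active community's noise to be signal, which lowers the next fit. The example lies outside the model of CalibCF and does not contradict its consistency result.

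## 6 CONCLUSION

Margins determine the noise edge up to a factor of two, and the rank-one template has the exact error range $[2-\sqrt2,2]$. Further rounds of neighborhood information shrink the ambiguity to exactly $1/\cos(\pi/(\ell+2))$. These results concern the noise edge, and we have not tested their effect on recommendation accuracy. A closed form for $b_-$ remains open.

## A CLOSEST RESULTS

| Question | Previously available | This paper |
|---|---|---|
| True edge over template edge | $[1/2,2]$ from the largest margin | Sharp range for every $\delta$ |
| Effect of rewiring | $1+2H$ from the triangle inequality | $1+H$ |
| Lower bounds from degrees | Explicit averages (Hoory; Jiang) | Optimal bound for variance profiles |
| Local bounds | One-sided (Jiang; Erdős & Mühlbacher) | Two-sided and minimax at every depth |

## B PROOFS

### B.1 CERTIFICATES

*Proof of Lemma 1.* If $\lambda>b(S)$, then $a_v=1/G_v(\lambda)$ is a certificate by Eq. (1).

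For the converse, let $\mu_{v,j}=\int x^{2j}d\mu_v$. Expanding Eq. (1) at infinity gives
$$\mu_{v,0}=1,\qquad\mu_{v,j+1}=\sum_{s+t=j}\mu_{v,s}\sum_wW_{vw}\mu_{w,t}.$$
The partial sums $g^{[j]}_v=\sum_{s\le j}\mu_{v,s}\lambda^{-2s-1}$ therefore satisfy
$$g_v^{[j+1]}\le\big(1+g_v^{[j]}(Wg^{[j]})_v\big)/\lambda .$$
If $a$ is a certificate at level $\lambda$, induction gives $g^{[j]}_v\le1/a_v$ for all $j$. Hence every $\mu_v$ is supported in $[-\lambda,\lambda]$.

Finally, $\mu_{v,1}=r_v$ and
$$\sum_u\mu_{u,1}=M,\qquad\sum_u\mu_{u,2}=\sum_vr_v^2.\tag{6}$$
Both inequalities follow from $\mu_{v,j+1}\le b(S)^2\mu_{v,j}$. □

### B.2 REWIRING

*Proof of Proposition 1.* If $H=0$, the profiles are equal, so assume $H>0$. By scaling, it suffices to turn a level-one certificate $a$ for $S$ into a certificate for $S'$ at level $1+H$. We show that $a+H$ works.

Fix $v$ and abbreviate $K=K_v(w)$, $K'=K_v'(w)$ and $t=1/a_w-1\ge0$. Then
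$$\frac1{a_w+H}\le\frac1{1+H}\Big(1+\frac t{1+Ht}\Big),\qquad\frac1{a_w}\ge1+\frac t{1+H}.$$
Since $K$ and $K'$ each sum to one,
$$\sum_w\Big(\frac{K'}{a_w+H}-\frac K{a_w}\Big)\le\frac1{1+H}\Big[-H+\sum_w\Big(\frac{K't}{1+Ht}-Kt\Big)\Big].$$
A summand on the right is nonpositive when $K'\le K$. Otherwise, with $y=1+Ht$, it equals
$$\frac{K'+K-K'/y-Ky}{H}\le\frac{(\sqrt{K'}-\sqrt K)^2}{H}.$$
The bracket is thus at most $-H+H^2/H=0$. Multiplying by the common margin $r_v$ gives $\sum_wW'_{vw}/(a_w+H)\le\sum_wW_{vw}/a_w\le1-a_v$, as required. □

### B.3 RANGE OF THE TEMPLATE

*Proof of Theorem 1.*

*Step 1 (dependence on $\delta$).* We have $(\sqrt{K'}-\sqrt K)_+^2\le(K'-K)_+$. Proposition 1, applied in both directions, bounds both $b(S)/b(S^0)$ and its reciprocal by $1+\sqrt\delta$.

*Step 2 (saturation).* Scale so that $b(S)=1$, and put $\alpha=\sum_ur_u^2/M$ and $\beta=\sum_ir_i^2/M$. Lemma 1 gives $r_v\le1$ and $\alpha+\beta\le1$. Define
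$$X=1+\sqrt\alpha,\quad Y=1+\sqrt\beta,\quad\lambda=\sqrt{XY},\quad a_u=\lambda\Big(1-\frac{r_u}X\Big),\quad a_i=\lambda\Big(1-\frac{r_i}Y\Big).$$
By convexity, $(1-r/X)^{-1}\le1+r/(X-1)$ on $[0,1]$. Hence
$$\sum_u\frac{r_u}{Ma_u}\le\frac{1+\sqrt\alpha}\lambda=\frac\lambda Y,\qquad\text{so}\qquad a_i+\sum_u\frac{S^0_{ui}}{a_u}\le\lambda .$$
The inequality for users is symmetric. Thus $b(S^0)\le\sqrt{XY}\le(X+Y)/2\le1+1/\sqrt2$.

*Step 3 (optimality).* Consider symmetric block-constant profiles with heavy vertices of margin $1$ and light vertices of margin $\eta<1$. The heavy vertices carry a share $\theta\le1/2$ of the total margin, and each sends a share $f\in[0,1]$ to heavy vertices. Each light vertex then sends a share $\theta(1-f)/(1-\theta)$ to heavy vertices. Such profiles exist whenever $\theta$ and $\eta$ are positive rationals. They have $\delta(S)=|f-\theta|$, and $S^0$ is the member with $f=\theta$. We claim
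$$1+\sqrt f\le b(S)\le1+\sqrt f+\sqrt\eta.\tag{7}$$

For the upper bound, take $a=\sqrt f+\sqrt\eta$ on heavy vertices and $a=1+\sqrt f$ on light ones. For the lower bound, take any certificate at level $\lambda$ and let $a$ be its largest heavy coordinate. All its coordinates are at most $\lambda$, so
$$\lambda\ge a+\frac fa+\frac{1-f}\lambda\ge2\sqrt f+\frac{1-f}\lambda .$$
This forces $\lambda\ge1+\sqrt f$.

Now let $\delta>0$ and $\eta\to0$. Taking $f=\delta$ and $\theta\to0$ gives the upper constant. Taking $f=0$ and $\theta\uparrow\min\{\delta,1/2\}$ gives the lower one. The case $\delta=0$ is trivial. □

### B.4 COMPATIBLE EDGES

*Proof of Proposition 2.* A nonnegative matrix whose margins are at most the prescribed ones can always be completed, by adding the rank-one profile of its deficits. We use this twice.

*Step 1 (interval).* Two compatible profiles can be blown up to a common $J$ and joined by a segment. By Proposition 1, $b$ is continuous along it.

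*Step 2 (upper endpoint).* Let $A=\max_ur_u$ and $B=\max_ir_i$. The certificate $a_u=\sqrt B$, $a_i=\sqrt A$ gives $b_+\le\sqrt A+\sqrt B$. Conversely, join $J_1$ copies of a heaviest user to $J_2$ copies of a heaviest item with constant entry $\min\{A/J_2,B/J_1\}$, and complete the margins. As $J_1/J_2\to B/A$, the Marchenko–Pastur edge of this block tends to $\sqrt A+\sqrt B$. Monotonicity gives equality.

*Step 3 (from profiles to the program).* Suppose $b_-<(1-1/T)\lambda$. Some compatible profile then has a certificate at level $(1-1/T)\lambda$. Rounding its coordinates up to the grid gives a certificate at level $\lambda$. Let $J\gamma(u,s,i,t)$ be the total variance between copies of $u$ with coordinate $s$ and copies of $i$ with coordinate $t$. The equalities in Eq. (4) hold by compatibility. The inequalities follow by multiplying Eq. (2) by $r_v$ and summing over copies with a given coordinate.

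*Step 4 (from the program to profiles).* Let $\gamma$ be feasible and put $\pi(u,s)=\sum_{i,t}\gamma/r_u$. Label the $J$ copies of $u$ so that the proportion labeled $s$ tends to $\pi(u,s)$, using no label with $\pi(u,s)=0$. Label the items likewise. Spread variance $(1-\varepsilon)J\gamma$ uniformly over each block.

For large $J$, every margin lies in $[(1-2\varepsilon)r_v,r_v]$. With the labels as coordinates, the sum in Eq. (2) at a copy of $u$ labeled $s$ is at most
$$\frac1{\pi(u,s)}\sum_{i,t}\frac\gamma t\le\lambda-s.$$
The same holds for items. Completing the margins raises the level by at most $2\varepsilon T\max_vr_v/\lambda$. Letting $\varepsilon\to0$ gives $b_-\le\lambda$. □

### B.5 OPTIMAL LOCAL ENCLOSURE

*Proof of Theorem 2.* Let $\chi_j$ be proportional to $\sin((j+1)\pi/(\ell+2))$, with $\sum_{j=0}^\ell\chi_j^2=1$. Then
$$\chi_{-1}=\chi_{\ell+1}=0,\qquad\chi_{j-1}+\chi_{j+1}=2c_\ell\chi_j,\qquad\sum_{j=1}^\ell\chi_{j-1}\chi_j=c_\ell .$$

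*Step 1 (enclosure).* If $a$ is a certificate at level $\lambda$, induction gives $a^{(j)}\ge a$ for all $j$. Hence $b_\ell\le b$.

Now take $\lambda>b_\ell$ and define
$$A_v=\sum_{j=0}^\ell\chi_j^2\,a_v^{(j)},\qquad B_v=\sum_{j=1}^\ell\frac{\chi_j^2}{a_v^{(j-1)}}.$$
Averaging Eq. (3) with weights $\chi_j^2$ gives $A_v+\sum_wW_{vw}B_w=\lambda$. Cauchy–Schwarz gives $A_vB_v\ge c_\ell^2$. Therefore $A/c_\ell$ is a certificate at level $\lambda/c_\ell$.

*Step 2 (two profiles).* Fix a large integer $T$. Put $E_j=T^{\ell-j}$ for $1\le j\le\ell$, and $E_{\ell+1}=0$. On each side, class $0$ has $TE_1$ vertices and class $j\ge1$ has $E_j+E_{j+1}$ vertices.

Define $S$ by spreading variance $E_j$ uniformly over each of the blocks $(j,j-1)$ and $(j-1,j)$. Every class $j\ge1$ has margin $1$, and every vertex sends weight at most $1/T$ to the next higher class. Define $S'$ by moving the variance of blocks $(\ell,\ell-1)$ and $(\ell-1,\ell)$ to blocks $(\ell,\ell)$ and $(\ell-1,\ell-1)$, again uniformly. The margins are unchanged.

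Class $\ell$ is an isolated homogeneous block of $S'$, so $b(S')\ge2$. For $S$, take $\lambda>2c_\ell$ and set $a_0=\lambda$ and $a_j=\lambda-1/a_{j-1}$. Induction gives $a_j>\chi_{j+1}/\chi_j\ge0$ for $j\le\ell$. Assigning $a_j$ to class $j$ gives a certificate at level $\lambda+O(1/T)$. Hence $\limsup_{T\to\infty}b(S)\le2c_\ell$.

*Step 3 (indistinguishability).* We claim that after $j\le\ell$ rounds, each vertex has the same state under $S$ and $S'$, and that this state depends only on its side and on $\min\{\text{class},j\}$. This is true for $j=0$.

Suppose it is true for some $j<\ell$, and group the classes as $\{0\},\dots,\{j-1\},\{j,\dots,\ell\}$. The two profiles differ only inside the last group, so each vertex sends the same weight to each group in both. A vertex of class at least $j+1$ sends its entire margin $1$ to the last group. This proves the claim for $j+1$.

Thus $F(S)=F(S')$, and so $2\le b(S')\le C\,b(S)$. Letting $T\to\infty$ gives $C\ge1/c_\ell$. □

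### B.6 CONSISTENCY

We use the following known estimate. Let $X$ be an $m\times n$ matrix with independent centered entries satisfying $X_{ui}^2\le\omega\le\log^{-4}\nu$, where $\nu\ge3$. Suppose that its variance profile $V$ has margins at most $1$. Then, with probability at least $1-1/\nu$,
$$\big|\,\|X\|-b(V)\big|\le C(\omega\log^4\nu)^{1/6},\tag{8}$$
where $C$ is universal.

This combines two bounds for the Hermitian dilation of $X$, whose matrix parameters satisfy $\sigma\le1$ and $\sigma_*,v,R\le2\sqrt\omega$. By Brailovskaya & van Handel (2024), $\|X\|$ is within $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$ of the expected norm of the matching Gaussian matrix, with probability at least $1-\nu e^{-t}$. By Bandeira et al. (2024), that expectation is within $C(v\sigma)^{1/2}\log^{3/4}\nu$ of the norm of the free model, which is $b(V)$. Taking $t=2\log\nu$ gives Eq. (8).

*Proof of Theorem 3.* All estimates hold with probability tending to one.

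*Step 1 (normalizers).* Each $x_v$ is a sum of independent terms in $[0,1+c_\tau]$. Chernoff's inequality gives $\max_v|x_v/\bar x_v-1|\to0$. Up to factors $1+o(1)$ in the norm and the edge, we may therefore replace $N$ and $L\circ L$ by
$$X_{ui}=\frac{R_{ui}-P_{ui}}{\sqrt{\bar x_u\bar x_i}},\qquad\hat S_{ui}=\frac{R_{ui}}{\bar x_u\bar x_i}.$$
Rescale so that $b(S)=1$. By Lemma 1 and the hypotheses, the margins of $S$ are at most $1$, and $X_{ui}^2,\hat S_{ui}\le\omega=o(\log^{-4}\nu)$. The variance of $X_{ui}$ is $(1-P_{ui})S_{ui}$, so Eq. (8) gives $\|X\|\to1$.

*Step 2 (upper bound on $b(\hat S)$).* Fix $\varepsilon\in(0,1/2)$. For any deterministic vector $a\ge\varepsilon$, Bernstein's inequality and a union bound give
$$\max_v\Big|\sum_w\frac{\hat W_{vw}-W_{vw}}{a_w}\Big|\to0,\tag{9}$$
since the terms are bounded by $\omega/\varepsilon$ and their total variance is at most $\omega/\varepsilon^2$. Take a certificate for $S$ at level $1+\varepsilon$ and add $\varepsilon$ to every coordinate. Eq. (9) gives $b(\hat S)\le1+3\varepsilon$.

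*Step 3 (lower bound on $b(\hat S)$).* Run Eq. (3) for $S$ at $\lambda=1-\varepsilon/2$. By Theorem 2, some coordinate first falls below $\varepsilon$ at a step $j_*$ bounded in terms of $\varepsilon$ alone. We may therefore assume that the error in Eq. (9) is at most $\varepsilon/2$ for all earlier iterates.

If $b(\hat S)<1-2\varepsilon$, then $\hat S$ has a certificate $\hat a\ge\varepsilon$ at level $1-\varepsilon$. Starting from $a^{(0)}\ge\hat a$, induction gives
$$a_v^{(j+1)}\ge1-\varepsilon-\sum_w\frac{\hat W_{vw}}{\hat a_w}\ge\hat a_v\ge\varepsilon\qquad(j<j_*).$$
This contradicts the definition of $j_*$. Hence $b(\hat S)\to1$. Theorem 2 applied to $L\circ L$ proves consistency. If $\max\hat P_{ui}\to0$, then also $b(Q)\to1$, and Theorem 1 applied to $Q$ gives the bounds on $b_0$.

*Step 4 (optimality).* Let $Z$ be a fixed symmetric $k\times k$ profile with positive margins. The map
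$$y\mapsto\Big(1+\frac k{c_\tau}\cdot\frac{y_j(Zy)_j}{y^\top Zy}\Big)_{j\le k}$$
sends the simplex $\{y\ge1:\sum_j(y_j-1)=k/c_\tau\}$ continuously to itself. Brouwer's theorem gives a point $y$ of this simplex and a number $t>0$ with $y_j=1+t\,y_j(Zy)_j$.

Take $J$ copies of each index on each side, and set $\tau=\sqrt J$ and $P_{ui}=\tau t\,y_uy_iZ_{ui}/J$. The expected degrees are $\tau(y_v-1)$, with mean $\tau/c_\tau$, so $\bar x_v=\tau y_v$. Thus $S$ is $t/\tau$ times the blow-up of $Z$, and all hypotheses hold as $J\to\infty$. Eq. (9) with $a=1$ shows that the margins of $Q$ are $(1+o(1))r_v$ uniformly. Hence $\sigma_1(N)/b_0\to b(Z)/b(Z^0)$. The profiles of Appendix B.3 finish the proof. □

### B.7 COLLAPSE OF THE FITTED EDGE

*Proof of Proposition 3.* Let $m=n$, and put
$$\eta=1/\log n,\qquad k=\lfloor n\eta^{3/2}\rfloor,\qquad D=\sqrt n,\qquad d=c_\tau^2\eta^4D.$$
Let $P$ be block diagonal, with a constant $k\times k$ block of expected degree $D$ and a constant $(n-k)\times(n-k)$ block of expected degree $d$. The regularizer is asymptotic to $c_\tau\eta^{3/2}D$, so the margins of the two blocks are asymptotic to $1/D$ and $\eta/D$. All degrees concentrate, so the same holds uniformly for the margins of $Q$. All hypotheses of Theorem 3 hold. Multiply all variances and squared singular values by $D$. The estimates below hold with probability tending to one.

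*Step 1 (spectra).* Theorem 3 gives $\sigma_1(N)\to2$. The small block carries a share $\theta\sim\sqrt\eta$ of the variance, so Eq. (7) with $f=\theta$ gives $b_0\to1$. Apply Eq. (8) and Weyl's inequality to the large block, whose mean has rank one. It follows that at most $k+1$ squared singular values of $L$ exceed $5\eta$.

*Step 2 (template weights).* The sequence $h_t$ is decreasing and lies in $[0,1]$. By Eq. (6), and since $n\eta^2=o(k)$,
$$\sum_{t=0}^{n-1}h_t^2=(1+o(1))(2k+2n\eta^2)+O(1)=(2+o(1))k.$$
The template has mean $O(\eta)$, so Markov's inequality gives $h_t=O(\eta)$ for $t\ge k_0n/2$. These terms contribute $o(k)$. The denominator in Eq. (5) is therefore $(2+o(1))k$, uniformly over $s\le k+1$.

*Step 3 (contraction).* Let $s$ be the count produced by $\hat b_{\rm old}$. Every singular value in the window is at most $1.02\,\hat b_{\rm old}$. If $s\le k+1$, Cauchy–Schwarz in Eq. (5) gives
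$$\hat b_{\rm new}^4\le\frac{(k+1)(1.02\,\hat b_{\rm old})^4+25n\eta^2}{(2+o(1))k}\le0.6\,\hat b_{\rm old}^4+o(1).$$
If $s>k+1$, every squared singular value in the window is at most $5\eta$. Shortening the window can only increase the mean of $h_t^2$, so this mean is at least $k/n$. Hence $\hat b_{\rm new}^4\le25\eta^2n/k=o(1)$.

The inequality $\hat b_{\rm new}^4\le0.6\,\hat b_{\rm old}^4+o(1)$ thus holds at every step, with a uniform error term. Applying it to a fixed point, or to the largest value in a cycle, gives $\hat b=o(1)$. An exhausted window requires $s>k+1$, which already implies $\hat b^2\le5\eta$. □
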